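# Learning the Latent Graphical Block Model from a Corpus of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent graphical block model (LGBM) of Lu, Jin and Cai describes a sequence of electronic health record codes through latent embedding vectors that follow a clustered Gaussian graphical model. For $d$ codes embedded in dimension $p$, their main theorem recovers the clusters and estimates the precision matrix at the rate $\sqrt{\log d/p}$, provided that the corpus has length $T\gtrsim p^5d^4\log^4d$. We show that, up to logarithmic factors, the necessary and sufficient length is
$$T_*=\max\big\{pd,\;p^2\sqrt{d/\log d}\big\}.$$
A polynomial-time estimator attains the same rates with $T\ge T_*$ when $d\le p^2/\log d$, and with $T\gtrsim T_*\log^2d\,\log^6p$ otherwise. It also works under weaker conditions on the dimension and the cluster sizes. Conversely, no estimator attains these rates over the parameter space when $T=o(T_*)$, even if it knows the clusters and sees the whole sequence.

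## 1 Introduction

Longitudinal electronic health records (EHR) reveal how clinical codes are related, because related codes tend to be recorded close together in time. Turning this signal into a knowledge graph involves grouping nearly synonymous codes and separating direct from indirect associations. Vocabularies contain thousands of codes, so the usefulness of a guarantee for these tasks depends on how the required amount of data grows with the vocabulary.

Lu, Jin and Cai (2023) introduced the LGBM for this purpose. It places a clustered Gaussian graphical model (Bunea et al., 2020) on the embedding vectors in the discourse model of Arora et al. (2016). They estimate the covariance of the embeddings by the pointwise mutual information (PMI) matrix, cluster its rows, and apply the CLIME estimator of Cai, Liu and Luo (2011). Their rate $\sqrt{\log d/p}$ is the one available when the embeddings are observed. However, they require $T\gtrsim p^5d^4\log^4d$ and give no lower bound.

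Several related works estimate co-occurrence structure. The closest is Xu et al. (2025), who develop entrywise inference for a low-rank PMI estimator with deterministic embeddings. They take $p$ polylogarithmic in $d$, and their conditions require a total record length of still higher order in $d$. Qiu et al. (2020) bound the spectral error of co-occurrence matrices of finite Markov chains. Huang et al. (2018) and Jain and Orlitsky (2020) learn a low-rank probability matrix from a sample that is linear in the vocabulary size, but they assume independent pairs and measure total variation error. In the LGBM the codes are strongly dependent, the co-occurrence probabilities do not form a low-rank matrix, and every entry must be estimated accurately.

In this paper we determine the corpus size needed for the rates of Lu, Jin and Cai. The answer changes when $d$ crosses the relaxation time $\tau=p^2/\log d$ of the discourse. First, for $d\le\tau$, we compare co-occurrences at nearby lags and show that $T\ge p\sqrt{d\tau}$ suffices. Second, for $d>\tau$, we weight the lags so that the nonlinear part of the softmax nearly cancels. The expected co-occurrence matrix is then close to rank $p$, and $T$ of order $pd$, up to logarithms, suffices. Third, we prove that the orders $p\sqrt{d\tau}$ and $pd$ are necessary. A new estimator is needed for this, since with a fixed window most entries of the empirical PMI matrix are $-\infty$ when $T=o(d^2)$.

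Our constructions draw on earlier ideas. Differencing local averages comes from volatility estimation under noise (Gloter and Jacod, 2001; Jacod et al., 2009) and was used for latent intensities by Kimura and Yoshida (2016). The lag weights come from a Blaschke product, as in the classical proof of the Müntz–Szász theorem. We also use the Nyström formula (Williams and Seeger, 2001), the stochastic Neumann series of Agarwal, Bullins and Hazan (2017), truncation of heavy-tailed matrices (see Minsker, 2018), and the standard median device for boosting confidence.

Section 2 recalls the model and Section 3 describes the estimator. Section 4 states the upper and lower bounds, which are proved in the Appendix.

## 2 Latent Graphical Block Model

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The norm $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_1$ is the largest absolute column sum. Throughout,
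$$L=\log d,\qquad \tau=p^2/L,\qquad \rho=\sqrt{1-1/\tau},\qquad \epsilon=\sqrt{L/p},\qquad T_*=p\max\{d,\sqrt{d\tau}\}.$$

### 2.1 The Hidden Markov Layer

Let $V\in\mathbb R^{d\times p}$ have rows $V_1,\dots,V_d$. The discourse process is independent of $V$. It starts from any $z_1$ with $|z_1|=\sqrt p$ and evolves by
$$z_{t+1}=\rho z_t+\sqrt{1-\rho^2}\,r_{t+1},\qquad r_t\overset{\rm iid}{\sim}N(0,I_p),\qquad \mathbf c_t=z_t/|z_t|.$$
This is the process of Lu, Jin and Cai, with their $\alpha$ equal to $\rho^2$ and with $z_t$ rescaled by $\sqrt p$. Given $V$ and the discourse, the observed codes $w_1,\dots,w_T\in[d]$ are independent, with
$$\mathbb P(w_t=j\mid V,\mathbf c_t)\propto\exp\langle V_j,\mathbf c_t\rangle.$$

### 2.2 The Block Layer for the Embedding Vectors

Let $G=\{G_1,\dots,G_K\}$ be a partition of $[d]$ with assignment matrix $A\in\{0,1\}^{d\times K}$. The embeddings are $V=AZ+E$. The columns of $Z$ are $N(0,Q)$, the columns of $E$ are $N(0,\Gamma)$, and all columns are independent. The matrix $\Gamma$ is diagonal, with $\Gamma_{jj}=0$ when $\{j\}$ is a cluster. The targets are $G$ and
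$$\Sigma=AQA^\top+\Gamma,\qquad O=Q^{-1},\qquad \Omega=\Sigma^{-1}.$$
As in the estimation and simulation sections of Lu, Jin and Cai, the diagonal of $\Omega$ is not constrained to be constant. The cluster gap $\Delta(\Sigma,G)$ is the minimum of $\max_{l\ne i,j}|\Sigma_{il}-\Sigma_{jl}|$ over $i,j$ in different clusters.

## 3 Estimation of the Latent Graphical Model

Step I estimates $\Sigma$ and is the new part of the procedure. Steps II and III follow Lu, Jin and Cai with small changes. The procedure uses $p$, the bound $\kappa$ in Assumption 4.1 below, and a fixed confidence exponent $\nu\ge1$. Any quantity left undefined by a formula, for example through division by zero, is set to zero.

Let $X_t=d\,e_{w_t}\in\mathbb R^d$, where $e_j$ is the $j$th basis vector, and put
$$J=2\lceil4(\nu+2)L\rceil+1,\qquad \ell_0=\lceil(2\nu+4)\tau L\rceil.$$
Call time intervals *separated* if each is preceded by $\ell_0$ unused positions. Step I produces $J$ preliminary estimates of $\Sigma$, and $\widehat\Sigma$ is their entrywise median.

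**Step I for $d\le\tau$.** Let $b$ be the smallest even integer that is at least $\sqrt{d\tau}$, and let $n=\lfloor T/(5bJ)\rfloor$. Take $J$ separated intervals, each consisting of $n$ consecutive *episodes* of length $2b$. Number the positions of an episode $1,\dots,2b$. Let $\omega_t^+=1$ for all $t$, and let $\omega^-_t$ be $1$ for $t\le b$ and $-1$ for $t>b$. For each episode, form
$$P^\pm=\frac1{b^2}\Big(\sum_{t\text{ odd}}\omega^\pm_tX_t\Big)\Big(\sum_{t\text{ even}}\omega^\pm_tX_t\Big)^{\top}.$$
Let $\bar P^\pm$ be the averages over the episodes of one interval. With sums over odd $u\in[1,2b-1]$, define
$$\chi(u)=\max\Big\{1-\frac{2u}{2b-u},-1\Big\},\qquad
\Psi(g)=\frac{\sum_u(2b-u)\chi(u)e^{g\rho^u}}{\sum_u(2b-u)e^{g\rho^u}}.$$
The preliminary estimate of $\Sigma_{jk}$ from that interval minimizes $|\Psi(g)-\bar P^-_{jk}/\bar P^+_{jk}|$ over $|g|\le4\kappa$.

**Step I for $d>\tau$.** Let $\ell=\lceil\tau\rceil$, $R=\lceil2\log p\rceil$ and $N=R\ell$. Define lag weights $h_u$ by
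$$\Upsilon(\theta)=\theta^{\ell}\prod_{r=2}^R\frac{\theta-\rho^r}{1-\rho^r\theta},\qquad
H(\theta)=\frac{1-\rho^2}{1-\rho\theta}\,\frac{\Upsilon(\theta)}{\Upsilon(\rho)}=\sum_{u\ge1}h_u\theta^u. \tag{3.1}$$
Take two intervals with positions numbered $-\ell+1,\dots,N$, and let $X_t$ and $X_t'$ be their observations. With $Y_t=(X_t-X'_t)/\sqrt2$, they yield one *pair*
$$x=\frac{\sum_{t=0}^{\ell-1}Y_{-t}}{\sum_{t=0}^{\ell-1}\rho^t},\qquad y=\sum_{u=1}^Nh_uY_u .$$
Put $n=\lceil C_2R^5pd/\tau\rceil$ for a large constant $C_2$, and $\sigma^2=R^5d^3/(p\tau)$. We draw $nJ(R+3)$ pairs from separated intervals.

The first $nJ$ pairs give a pilot. Let $\widehat{\mathcal C}_0$ be the symmetric part of the average of $xy^\top\mathbb 1\{|x||y|\le\sigma\sqrt n\}$ over these pairs. The columns of $W\in\mathbb R^{d\times p}$ are the top $p$ unit eigenvectors of $\widehat{\mathcal C}_0$, each divided by the square root of its eigenvalue. Thus $W^\top\widehat{\mathcal C}_0W=I_p$.

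Each preliminary estimate uses $R+2$ fresh batches of $n$ pairs. Let $\widehat{\mathcal C}_i$ be the average of $xy^\top$ over batch $i$. Let $\widehat\mu$ be the average of $X_t$ over the intervals of batch 1. Compute
$$\widehat M_0=I_p,\qquad \widehat M_i=I_p+(I_p-W^\top\widehat{\mathcal C}_iW)\widehat M_{i-1}\quad(1\le i\le R),$$
and return
$$\operatorname{diag}(\widehat\mu)^{-1}\,\widehat{\mathcal C}_{R+1}W\,\widehat M_R\,W^\top\widehat{\mathcal C}_{R+2}^\top\,\operatorname{diag}(\widehat\mu)^{-1}. \tag{3.2}$$

**Step II.** Let $C_0$ be the constant in Corollary 4.3. Following Bunea et al. (2020), join $i$ and $j$ when $\max_{l\ne i,j}|\widehat\Sigma_{il}-\widehat\Sigma_{jl}|\le2C_0\epsilon$. The connected components form $\widehat G$.

**Step III.** Let $\widehat Q_{kl}$ be the average of $\widehat\Sigma_{ij}$ over distinct $i\in\widehat G_k$ and $j\in\widehat G_l$. If $\widehat G_k=\{j\}$, set $\widehat Q_{kk}=\widehat\Sigma_{jj}$. For $j\in\widehat G_k$, set $\widehat\Gamma_{jj}=\widehat\Sigma_{jj}-\widehat Q_{kk}$. With $\lambda=\kappa C_0\epsilon$, the $k$th column of $\widehat O$ is the CLIME solution
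$$\widehat O_k\in\arg\min\{\|v\|_1:\ \|\widehat Qv-e_k\|_{\max}\le\lambda\}.$$

To estimate $\Omega$ we use a form of the Woodbury identity that allows singleton clusters. If $|G_k|\ge2$ and $i,j\in G_k$, put
$$D_{kk}=\Big(\sum_{l\in G_k}\Gamma_{ll}^{-1}\Big)^{-1},\qquad \Xi_{kj}=\frac{D_{kk}}{\Gamma_{jj}},\qquad \Omega^0_{ij}=\frac{\mathbb 1\{i=j\}-\Xi_{ki}}{\Gamma_{jj}}.$$
If $G_k=\{j\}$, put $\Xi_{kj}=1$. All other entries of $D$, $\Xi$ and $\Omega^0$ are zero. Appendix C verifies that
$$\Omega=\Omega^0+\Xi^\top(I+OD)^{-1}O\,\Xi. \tag{3.3}$$
We obtain $\widehat\Omega$ by substituting $(\widehat G,\widehat\Gamma,\widehat O)$ in (3.3). The result is replaced by zero if its $\|\cdot\|_1$ norm exceeds $2\kappa$.

All three steps run in polynomial time.

## 4 Theoretical Properties

We first bound the error of $\widehat\Sigma$, then derive the guarantees for the clusters and the precision matrices, and finally give the lower bound. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\kappa$ and $\nu$. We assume that $d$ exceeds such a constant.

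**Assumption 4.1.** For a constant $\kappa\ge4$, we have $\kappa^{-1}I\preceq O\preceq\kappa I$, $\|O\|_1\le\kappa$ and $\max_j\Gamma_{jj}\le\kappa$. Each column of $O$ has at most $s$ nonzero entries.

**Assumption 4.2.** For a sufficiently small constant $c_*>0$, we have $\log d\le c_*p$ and $p\max_k|G_k|\le c_*d$.

**Assumption 4.3.** If $d\le\tau$, then $T\ge T_*$. If $d>\tau$, then $T\ge C_1T_*\log^2d\,\log^6p$ for a sufficiently large constant $C_1$.

**Remark.** Assumption 4.1 is the parameter space of Lu, Jin and Cai. Assumption 4.2 weakens their conditions $\log d=o(\sqrt p)$ and $p\log^2d\,\max_k|G_k|=O(d^{1-\gamma})$. Assumption 4.3 replaces $T\gtrsim p^5d^4\log^4d$.

### 4.1 Statistical Rate of the Covariance Estimator

The next two propositions compare $\widehat\Sigma$ with $\bar\Sigma=VV^\top/p$, the sample covariance of the unobserved embeddings. They are proved in Appendix B.

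**Proposition 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, $d\le\tau$ and $T\ge C_1\tau L^2$. With probability at least $1-O(d^{-\nu})$,*
$$\|\widehat\Sigma-\bar\Sigma\|_{\max}\lesssim p^{-1/2}+\epsilon\sqrt{T_*/T}.$$

**Proposition 4.2.** *Suppose that Assumptions 4.1–4.3 hold and $d>\tau$. With probability at least $1-O(d^{-\nu})$,*
$$\|\widehat\Sigma-\bar\Sigma\|_{\max}\lesssim p^{-1/2}.$$

For $d\le\tau$ we have $T_*=\tau\sqrt{dL}\ge C_1\tau L^2$. Lemma A.1 gives $\|\bar\Sigma-\Sigma\|_{\max}\lesssim\epsilon$. The triangle inequality therefore yields the following.

**Corollary 4.3.** *Under Assumptions 4.1–4.3, there is a constant $C_0$ such that $\|\widehat\Sigma-\Sigma\|_{\max}\le C_0\epsilon$ with probability at least $1-O(d^{-\nu})$.*

### 4.2 Cluster Recovery and Precision Matrix Estimation

We now state the main theorem, which is proved in Appendix C.

**Theorem 4.4.** *Suppose that Assumptions 4.1–4.3 hold and $\Delta(\Sigma,G)>4C_0\epsilon$. With probability at least $1-O(d^{-\nu})$, we have $\widehat G=G$ and, after matching cluster labels,*
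$$\|\widehat O-O\|_{\max}\lesssim\sqrt{\frac{\log d}{p}},\qquad \|\widehat O-O\|_1\lesssim s\sqrt{\frac{\log d}{p}}.$$
*On the same event:*

1. *If every nonzero entry of $O$ exceeds $4\kappa\lambda$ in absolute value, then $\{(k,l):|\widehat O_{kl}|>2\kappa\lambda\}=\operatorname{supp}(O)$.*
2. *If $\|\Omega\|_1\le\kappa$ and $\Gamma_{jj}\ge1/\kappa$ outside singleton clusters, then $\|\widehat\Omega-\Omega\|_1\lesssim s\sqrt{\log d/p}$.*

**Remark.** Lu, Jin and Cai state support recovery and the bound for $\Omega$ without the conditions in items 1 and 2, but their proof covers only the two bounds for $O$. Some conditions of this kind are needed. An arbitrarily weak edge cannot be detected from $p$ Gaussian vectors, and $\Omega$ is unbounded as $\Gamma\to0$.

### 4.3 Optimality of the Corpus Size

For $n\in\{d,K\}$, define
$$\delta_n^2=\min\Big\{1,\ \Big(\frac1p+\frac{\max\{n,\sqrt{n\tau}\}}{T}\Big)\log n\Big\}.$$

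**Theorem 4.5.** *Let $s\ge2$ and $T\ge1$. Fix a partition $G$ without singletons such that Assumption 4.2 holds. Let $\mathcal P$ consist of all $(O,\Gamma)$ that satisfy Assumption 4.1, the conditions in item 2 of Theorem 4.4, and $\Delta(\Sigma,G)\ge1/2$. There is a constant $c>0$ such that*
$$\inf_{\widetilde\Omega}\sup_{\mathcal P}\mathbb P\big(\|\widetilde\Omega-\Omega\|_{\max}\ge c\delta_d\big)\ge\tfrac12,\qquad
\inf_{\widetilde O}\sup_{\mathcal P}\mathbb P\big(\|\widetilde O-O\|_{\max}\ge c\delta_K\big)\ge\tfrac12,$$
*where the infima are over all functions of $G$ and $w_1,\dots,w_T$. The first bound also holds for $\Sigma$. Moreover, every estimator of $\operatorname{supp}(O)$ fails with probability at least $1/2$ at some point of $\mathcal P$ where all nonzero entries of $O$ have absolute value at least $c\delta_K$.*

The proof is in Appendix D. Since $\delta_d=\min\{1,\epsilon\sqrt{1+T_*/T}\}$, the ratio $\delta_d/\epsilon$ diverges when $\epsilon\to0$ and $T=o(T_*)$. In that case the conclusions of Theorem 4.4 are unattainable, already for $s=2$. When $d\le\tau$, Proposition 4.1 and Theorem 4.5 show more: $\epsilon\sqrt{1+T_*/T}$ is the minimax entrywise rate for $\Sigma$ at every $T\ge C_1\tau L^2$.

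**Remark.** Two gaps remain. For $d>\tau$, the sufficient and necessary corpus sizes differ by the factor $\log^2d\,\log^6p$. If only $O$ is of interest, the lower bound reaches $T_*$ when $K\asymp d$, and a shorter corpus may suffice when the clusters are large.

# Appendix

For a random scalar or vector and $q\ge2$, write $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The symbol $O_q(a)$ denotes a term whose $\|\cdot\|_q$ norm is $O(a)$. Assumptions 4.1 and 4.2 are in force. They imply that $p$ and $K$ are large and that $p\le\min\{d,\tau\}$.

## A Proofs of the Model Properties

### A.1 The Embedding Vectors

Let $U=V/\sqrt p$, with rows $u_j$, so that $\bar\Sigma=UU^\top$. Let $\Pi_0=I_d-\mathbf 1\mathbf 1^\top/d$.

**Lemma A.1.** *With probability $1-O(d^{-\nu})$, we have $\|\bar\Sigma-\Sigma\|_{\max}\lesssim\epsilon$ and $\|\bar\Sigma\|_{\max}\le3\kappa$, and every unit vector $a\in\mathbb R^p$ satisfies*
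$$d/p\lesssim|\Pi_0Ua|^2\le|Ua|^2\lesssim d/p.$$

*Proof.* We have $1/\kappa\le\Sigma_{jj}\le2\kappa$. The first two claims follow from Bernstein's inequality for products of Gaussian variables, a union bound, and $L\le c_*p$.

Let $m=\max_k|G_k|$, so that $\|\Sigma\|\le2\kappa m$. Write $V=\Sigma^{1/2}\mathcal G$, where $\mathcal G$ is a standard Gaussian matrix. Let $S$ be $\Sigma$ or $\Sigma^{1/2}\Pi_0\Sigma^{1/2}$. In both cases $\operatorname{tr}S\asymp d$, $\|S\|\lesssim m$ and $\|S\|_F^2\lesssim md$.

For $g\sim N(0,I_d)$, Lemma 1 of Laurent and Massart (2000) gives $|g^\top Sg-\operatorname{tr}S|\le2\|S\|_F\sqrt t+2\|S\|t$ with probability at least $1-2e^{-t}$. Apply this with $t=4p$ on a $1/4$-net of the unit sphere of size at most $9^p$. With probability at least $1-2e^{-p}$,
$$\|\mathcal G^\top S\mathcal G-(\operatorname{tr}S)I_p\|\lesssim\sqrt{pmd}+pm\lesssim\sqrt{c_*}\,d.$$
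The last claim follows for small $c_*$. ∎

In the rest of Appendix A and in Appendix B, we condition on a matrix $V$ with these properties.

### A.2 The Emission Probabilities

For $z\ne0$ and $\mathbf c=z/|z|$, put
$$f_j(z)=\frac{e^{\langle V_j,\mathbf c\rangle}}{d^{-1}\sum_ke^{\langle V_k,\mathbf c\rangle}},\qquad \varrho_j(z)=\log f_j(z)-\langle u_j,z\rangle.$$
Then $\mathbb E[X_t\mid z_t]=f(z_t)$. Let $z,z'$ be jointly Gaussian standard vectors with $\mathbb Ez'z^\top=\theta I_p$, where $\theta\in[0,1]$. Under stationarity, $(z_t,z_{t+u})$ is such a pair with $\theta=\rho^u$. Define
$$\mu=\mathbb Ef(z),\qquad \phi_{jk}(\theta)=\mathbb Ef_j(z)f_k(z'),$$
and let $B\in\mathbb R^{d\times p}$ have rows $B_j=\mathbb E\nabla f_j(z)$.

We use two standard Gaussian facts. The first is Mehler's formula (see Nourdin and Peccati, 2012). If $F^{(r)}$ denotes the Hermite component of degree $r$ of $F$, then
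$$\operatorname{Cov}\big(F(z),\widetilde F(z')\big)=\sum_{r\ge1}\theta^r\,\mathbb EF^{(r)}(z)\widetilde F^{(r)}(z). \tag{A.1}$$
For functions in the Gaussian Sobolev space, $F^{(1)}(z)=\langle\mathbb E\nabla F,z\rangle$, and the derivative of (A.1) in $\theta$ is $\mathbb E\langle\nabla F(z),\nabla\widetilde F(z')\rangle$.

The second is the Maurey–Pisier inequality
$$\|F(z')-F(z)\|_q\lesssim\sqrt{1-\theta^2}\,\|\nabla F(z)\|_q,\qquad 2\le q\le16. \tag{A.2}$$
It follows by integrating along $z\cos t+z''\sin t$ for $0\le t\le\arccos\theta$, with $z''$ an independent copy of $z$. Along this path, position and velocity are independent standard Gaussian vectors.

Both facts apply to $f_j$ and $\varrho_j$. These functions are smooth away from the origin, their gradients grow at most like $1/|z|$ near it, and $p$ is large.

**Lemma A.2.** *The following hold uniformly in $j$, $k$, $\theta$ and $v\in\mathbb R^d$.*

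(a) $\|f_j\|_{16}\lesssim1$, $\mu_j\asymp1$ *and* $\phi_{jk}(\theta)\asymp1$.

(b) $\|\nabla\varrho_j\|_{16}\lesssim p^{-1/2}$.

(c) $|(\log\phi_{jk})'(\theta)-\bar\Sigma_{jk}|\lesssim p^{-1/2}$.

(d) $\|v^\top(f-\mu)\|_4^2\lesssim(d/p)|v|^2$.

(e) $|B_j-\mu_ju_j|\lesssim p^{-1/2}$ *and* $\lambda_{\min}(B^\top B)\gtrsim d/p$.

*Proof.* (a) A uniform unit vector satisfies $\mathbb Ee^{\langle a,\mathbf c\rangle}\le e^{|a|^2/(2p)}$. Jensen's inequality gives $f_j\le\exp\langle V_j-d^{-1}\sum_kV_k,\mathbf c\rangle$, which proves the upper bounds. It also gives $\mathbb E\log f_j\ge-\max_k|u_k|^2/2$. One more application of Jensen's inequality proves the lower bounds.

(b) Put $\mathcal L=\operatorname{diag}(f)-ff^\top/d$. The Jacobian of $f$ is
$$\frac{\sqrt p}{|z|}\,\mathcal LU(I-\mathbf c\mathbf c^\top). \tag{A.3}$$
Consequently,
$$\nabla\varrho_j=\Big(\frac{\sqrt p}{|z|}-1\Big)u_j-\frac{\sqrt p}{|z|}\Big\{\langle u_j,\mathbf c\rangle\mathbf c+(I-\mathbf c\mathbf c^\top)\frac{U^\top f}{d}\Big\}.$$
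The radius $|z|$ is independent of $(\mathbf c,f)$. Both $\sqrt p/|z|-1$ and $\langle u_j,\mathbf c\rangle$ are $O_{16}(p^{-1/2})$. So is $|U^\top f|/d\le\|U\||f|/d$, by (a) and Lemma A.1.

(c) By the derivative formula, Hölder's inequality, (a) and (b),
$$\phi_{jk}'(\theta)=\mathbb E\big[f_j(z)f_k(z')\langle u_j+\nabla\varrho_j(z),u_k+\nabla\varrho_k(z')\rangle\big]=\bar\Sigma_{jk}\phi_{jk}(\theta)+O(p^{-1/2}).$$

(d) We have $|\mathcal Lv|\le(\sum_jv_j^2f_j^2)^{1/2}+|v||f|^2/d=O_4(|v|)$. By (A.3), $\|\nabla(v^\top f)\|_4\lesssim\sqrt{d/p}\,|v|$. Now apply (A.2) with $\theta=0$ and Jensen's inequality.

(e) The first claim follows from $B_j=\mathbb Ef_j(u_j+\nabla\varrho_j)$. For the second, take a unit vector $a$ and put $v=Ua$. By (A.3),
$$Ba=\mathbb E\big[\sqrt p/|z|\big]\,\big(\mathbb E[\mathcal L]v-\mathbb E[\langle a,\mathbf c\rangle\mathcal LU\mathbf c]\big),$$
and the scalar factor is at least one. Since $\sum_jf_j=d$,
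$$v^\top\mathbb E[\mathcal L]v=\frac1{2d}\sum_{j,k}\phi_{jk}(1)(v_j-v_k)^2\gtrsim|\Pi_0v|^2\gtrsim d/p.$$
As $|v|\lesssim\sqrt{d/p}$, this gives $|\mathbb E[\mathcal L]v|\gtrsim\sqrt{d/p}$. The $j$th coordinate of the subtracted term is
$$\mathbb E\Big[\langle a,\mathbf c\rangle f_j\Big(\langle u_j,\mathbf c\rangle-\frac1d\sum_kf_k\langle u_k,\mathbf c\rangle\Big)\Big]=O(1/p)$$
by Hölder's inequality. That term therefore has norm $O(\sqrt d/p)$, and $|Ba|\gtrsim\sqrt{d/p}$ for large $p$. ∎

Given the discourse path, the $X_t$ are independent and $\operatorname{Var}(v^\top X_t\mid\text{path})\le d\sum_jv_j^2f_j(z_t)$. Hence, on a stationary interval and for any deterministic weights $a_t$,
$$\Big\|\operatorname{Var}\Big(\sum_ta_tv^\top X_t\,\Big|\,\text{path}\Big)\Big\|_2\lesssim d|v|^2\sum_ta_t^2. \tag{A.4}$$

### A.3 The Discourse Process

**Lemma A.3.** *The joint law of $(z_t,w_t)$ on at most $d^3$ separated intervals is within $d^{-\nu}$, in total variation, of the law under which the intervals are independent and stationary.*

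*Proof.* Let $u\ge\ell_0$ and $\vartheta=\rho^{2u}\le d^{-2\nu-4}$. The Kullback–Leibler divergence of the law of $z_{t+u}$ given $z_t$ from $N(0,I_p)$ is
$$\tfrac12\{\vartheta|z_t|^2-p\vartheta-p\log(1-\vartheta)\}\le\tfrac12\vartheta(|z_t|^2+p).$$
Also $\mathbb E|z_t|^2=p$ for every $t$. The two joint laws differ only in how each interval starts. By the chain rule, their divergence is at most $d^3p\,d^{-2\nu-4}\le d^{-2\nu}$. Pinsker's inequality finishes the proof. ∎

## B Proofs of the Statistical Rates

Under the hypotheses of either proposition, the intervals of Step I fit in the corpus and number at most $d^3$. For $d\le\tau$, this holds because $\ell_0\le T/(2J)$. For $d>\tau$, there are $2nJ(R+3)$ intervals, each occupying $O(\tau L)$ positions with its gap, for a total of $O(pdL^2R^6)$.

By Lemma A.3, we may treat the intervals as independent and stationary. Suppose that each of $J$ independent estimates lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median lies outside it with probability at most $e^{-J/8}\le d^{-\nu-2}$. It therefore suffices to prove each bound for one entry $(j,k)$ of one preliminary estimate, with probability $3/4$. For $d>\tau$ we do this conditionally on the pilot.

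### B.1 Proof of Proposition 4.1

Put $\eta=b/\tau$. Then $1/p\le\eta\le2$ and $d/b\le\eta$. We drop the subscript $jk$ from $P^\pm$ and $\phi$.

**Slope of $\Psi$.** Let $\mathbb Q_g$ be the law on odd $u\in[1,2b-1]$ proportional to $(2b-u)e^{g\rho^u}$. For independent $u,u'\sim\mathbb Q_g$,
$$\Psi'(g)=\tfrac12\,\mathbb E\big[(\chi(u)-\chi(u'))(\rho^u-\rho^{u'})\big].$$
The integrand is nonnegative because $\chi(u)$ and $\rho^u$ are nonincreasing. For $|g|\le4\kappa$, the event $\{u\le b/2,\ u'\ge b\}$ has probability bounded below. On it, the integrand is at least $\frac43(\rho^{b/2}-\rho^b)\gtrsim\eta$. Thus
$$\Psi'(g)\gtrsim\eta\qquad\text{for }|g|\le4\kappa. \tag{B.1}$$

**Bias.** An episode has $2b-u$ pairs of positions at odd distance $u$, and $\min\{u,2b-u\}$ of them straddle its midpoint. Therefore $\mathbb EP^+\asymp1$ and
$$\psi:=\frac{\mathbb EP^-}{\mathbb EP^+}=\frac{\sum_u(2b-u)\chi(u)\phi(\rho^u)}{\sum_u(2b-u)\phi(\rho^u)}.$$
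Let $g_\pm=\bar\Sigma_{jk}\pm Cp^{-1/2}$ for a large constant $C$. By Lemma A.2(c), $\phi(\rho^u)e^{-g_-\rho^u}$ is nonincreasing in $u$ and $\phi(\rho^u)e^{-g_+\rho^u}$ is nondecreasing. Two nonincreasing functions of $u$ have nonnegative covariance, so $\Psi(g_-)\le\psi\le\Psi(g_+)$. Hence
$$\psi=\Psi(g_*)\quad\text{for some }g_*\in[-4\kappa,4\kappa]\text{ with }|g_*-\bar\Sigma_{jk}|\lesssim p^{-1/2}. \tag{B.2}$$

**One episode.** For $t\le2b$, inequality (A.2) and Lemma A.2(b) give
$$\log f_j(z_t)-\log f_j(z_1)=\langle u_j,z_t-\rho^{t-1}z_1\rangle+O_{16}\big(\eta+\sqrt{\eta/p}\big).$$
The leading term is a centered Gaussian variable with variance $O(\eta)$, independent of $z_1$. Also $\sqrt{\eta/p}\le\eta$. Using $|e^{a'}-e^a-e^a(a'-a)|\le(e^a+e^{a'})(a'-a)^2$, we get
$$f_j(z_t)=f_j(z_1)\big\{1+\langle u_j,z_t-\rho^{t-1}z_1\rangle\big\}+O_4(\eta).$$
The signs $\omega^-_t$ sum to zero over odd $t$. It follows that
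$$\frac1b\sum_{t\text{ odd}}\omega_t^-f_j(z_t)=f_j(z_1)\gamma+O_4(\eta),\qquad
\frac1b\sum_{t\text{ odd}}f_j(z_t)=f_j(z_1)+O_4(\sqrt\eta), \tag{B.3}$$
where $\gamma$ is a centered Gaussian variable with variance $O(\eta)$. The same expansions hold for code $k$ at the even positions, with a variable $\gamma'$. The pair $(\gamma,\gamma')$ is independent of $z_1$.

The two factors of $P^\pm$ are independent given the path. By (A.4), their conditional variances are $O_2(d/b)=O_2(\eta)$. Together with (B.3) and the Cauchy–Schwarz inequality, this gives $\|P^-\|_2\lesssim\eta$ and $\|P^+\|_2\lesssim1$. Hence $|\psi|\lesssim\eta$, and the centered variable $\zeta=P^--\psi P^+$ satisfies $\|\zeta\|_2\lesssim\eta$.

Multiplying the expansions in (B.3) gives
$$\mathbb E[\zeta\mid z_1]=(\mathbb E\gamma\gamma'-\psi)f_j(z_1)f_k(z_1)+O_2(\eta^{3/2}).$$
The left side has mean zero and $\mathbb Ef_jf_k\asymp1$, so $|\mathbb E\gamma\gamma'-\psi|\lesssim\eta^{3/2}$. Therefore
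$$\|\mathbb E[\zeta\mid z_1]\|_2\lesssim\eta^{3/2},\qquad\|\mathbb E[\zeta\mid z_{2b}]\|_2\lesssim\eta^{3/2}. \tag{B.4}$$
The second bound follows from the first by reversing time, which preserves the stationary law and interchanges $j$ and $k$.

**Averaging over episodes.** Consider episodes $i<i'$. By the Markov property, their covariance is unchanged if we condition $\zeta_i$ on the last state of episode $i$ and $\zeta_{i'}$ on the first state of episode $i'$. Then (A.1) and (B.4) give
$$|\operatorname{Cov}(\zeta_i,\zeta_{i'})|\lesssim\eta^3\rho^{2b(i'-i-1)}.$$
Since $1-\rho^{2b}\gtrsim\eta$, the average $\bar\zeta$ has variance $O(\eta^2/n)$. The same argument, using only $\|P^+\|_2\lesssim1$, gives $\operatorname{Var}(\bar P^+)\lesssim1/(n\eta)\lesssim1/L$.

By Chebyshev's inequality, with probability at least $3/4$,
$$|\bar P^-/\bar P^+-\psi|=|\bar\zeta|/\bar P^+\lesssim\eta/\sqrt n.$$
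By (B.1) and (B.2), the preliminary estimate is then within $O(n^{-1/2}+p^{-1/2})$ of $\bar\Sigma_{jk}$. Finally, $1/n\asymp bL/T\asymp\epsilon^2T_*/T$. ∎

### B.2 Proof of Proposition 4.2

By (A.1), the Hermite component of degree $r$ decays like $\rho^{ru}$ at lag $u$. The next lemma shows that the weights (3.1) isolate degree one at a polylogarithmic cost in variance.

**Lemma B.1.** *We have $\sum_uh_u^2\lesssim R^4/\tau$ and $(\sum_{u\le N}|h_u|)^2\lesssim R^5$. Uniformly over integers $r\ge1$,*
$$\sum_{u\le N}h_u\rho^{ru}=\mathbb 1\{r=1\}+O(p^{-1/2}).$$

*Proof.* The function $t\mapsto(1-\rho^t)/t$ is decreasing, and $R\le\tau$. Hence
$$\Upsilon(\rho)=\rho^{\ell+R-1}\prod_{r=2}^R\frac{1-\rho^{r-1}}{1-\rho^{r+1}}\gtrsim\prod_{r=2}^R\frac{r-1}{r+1}\ge R^{-2}.$$
Since $|\Upsilon|=1$ on the unit circle, Parseval's identity gives $\sum_uh_u^2=(1-\rho^2)/\Upsilon(\rho)^2\lesssim R^4/\tau$. The second bound follows from the Cauchy–Schwarz inequality.

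By construction, $H(\rho)=1$ and $H(\rho^r)=0$ for $2\le r\le R$. For $r>R$, we have $|H(\rho^r)|\le\rho^{r\ell}/\Upsilon(\rho)\lesssim R^2e^{-R/2}$. For every $r\ge1$, the omitted tail satisfies
$$\sum_{u>N}|h_u|\rho^{ru}\le\Big(\sum_uh_u^2\Big)^{1/2}\rho^N\sqrt\tau\lesssim R^2e^{-R/2}.$$
Finally, $R^2e^{-R/2}\le R^2/p\lesssim p^{-1/2}$. ∎

**Moments of a pair.** Let $S_r=\mathbb Ef^{(r)}f^{(r)\top}$. These matrices are positive semidefinite, $\sum_{r\ge1}S_r=\operatorname{Cov}(f)$, and $S_1=BB^\top$. By (A.1), $\mathbb EY_{-t}Y_u^\top=\sum_{r\ge1}\rho^{r(t+u)}S_r$ for $t\ge0$ and $u\ge1$. Thus
$$\mathcal C:=\mathbb Exy^\top=\sum_{r\ge1}\frac{\sum_{t=0}^{\ell-1}\rho^{rt}}{\sum_{t=0}^{\ell-1}\rho^t}\Big(\sum_{u\le N}h_u\rho^{ru}\Big)S_r.$$
The fraction is at most one, and it equals one for $r=1$. By Lemma B.1 and the Cauchy–Schwarz inequality, the symmetric matrix $\mathcal E=\mathcal C-BB^\top$ satisfies
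$$|v^\top\mathcal Ev'|\lesssim p^{-1/2}\,\|v^\top(f-\mu)\|_2\,\|v'^\top(f-\mu)\|_2. \tag{B.5}$$
In particular, $\|\mathcal E\|\lesssim p^{-1/2}d/p$ by Lemma A.2(d).

Put $\varsigma(v)=\|v^\top(f-\mu)\|_4^2+d|v|^2/\tau$. Since $p\le\tau<d$, we have $\varsigma(v)\lesssim(d/p)|v|^2$ and $\varsigma(e_j)\lesssim d/\tau$. Minkowski's inequality, (A.4) and Lemma B.1 give
$$\big\|\mathbb E[(v^\top x)^2\mid\text{paths}]\big\|_2\lesssim\varsigma(v),\qquad
\big\|\mathbb E[(v^\top y)^2\mid\text{paths}]\big\|_2\lesssim R^5\varsigma(v).$$
The vectors $x$ and $y$ use disjoint positions, so they are independent given the paths. Therefore
$$\mathbb E(v^\top x)^2(v'^\top y)^2\lesssim R^5\varsigma(v)\varsigma(v'). \tag{B.6}$$

**The pilot.** Summing (B.6) over coordinate vectors gives
$$\|\mathbb E|y|^2xx^\top\|+\|\mathbb E|x|^2yy^\top\|\lesssim\sigma^2.$$
For unit vectors $v,v'$, the truncation changes $v^\top\mathcal Cv'$ by at most
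$$\frac{\mathbb E\big[|v^\top x||y|\cdot|v'^\top y||x|\big]}{\sigma\sqrt n}\lesssim\frac{\sigma}{\sqrt n}.$$

We next use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\mathcal Z_i$ be independent centered $d\times d$ matrices with $\|\mathcal Z_i\|\le a$, and suppose that $\|\sum\mathbb E\mathcal Z_i\mathcal Z_i^\top\|$ and $\|\sum\mathbb E\mathcal Z_i^\top\mathcal Z_i\|$ are at most $v_0$. Then
$$\mathbb P\Big(\Big\|\sum\mathcal Z_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v_0+2at/3}\Big).$$
Take $a=2\sigma\sqrt n$, $v_0\asymp nJ\sigma^2$, and $t$ a large multiple of $J\sigma\sqrt n$. With probability at least $1-d^{-\nu}$,
$$\|\widehat{\mathcal C}_0-\mathcal C\|\lesssim\sigma/\sqrt n\le C_2^{-1/2}d/p.$$
The implied constants here and below do not depend on $C_2$.

Let $\lambda_B=\lambda_{\min}(B^\top B)$, which is $\gtrsim d/p$ by Lemma A.2(e). For large $C_2$ and $p$, the event above implies $\|\widehat{\mathcal C}_0-\mathcal C\|+\|\mathcal E\|\le\lambda_B/5$. Condition on such a pilot. Weyl's inequality gives $\|W\|^2\le5/(4\lambda_B)$, so $\varsigma(Wa)\lesssim|a|^2$ for $a\in\mathbb R^p$. With $F=B^\top W$ and $\Lambda=I_p-W^\top\mathcal CW$, we also obtain
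$$\|\Lambda\|\le1/4,\qquad\|I_p-F^\top F\|\le1/4.$$

**Bias of (3.2).** Put $q_j=W^\top\mathcal Ce_j$. By (B.5),
$$|q_j-F^\top B_j|\lesssim p^{-1/2},\qquad\|(I_p-\Lambda)-F^\top F\|\lesssim p^{-1/2}.$$
In particular, $|q_j|\lesssim1$. Independence of the batches gives $M_i:=\mathbb E\widehat M_i=\sum_{r=0}^i\Lambda^r$, so $\|M_R-(I_p-\Lambda)^{-1}\|\le4^{-R}\le1/p$. The square matrix $F$ is invertible, and hence $F(F^\top F)^{-1}F^\top=I_p$. Using Lemma A.2(e), we conclude that
$$q_j^\top M_Rq_k=\langle B_j,B_k\rangle+O(p^{-1/2})=\mu_j\mu_k\bar\Sigma_{jk}+O(p^{-1/2}). \tag{B.7}$$

**Fluctuation of (3.2).** Write
$$\widehat\Lambda_i=I_p-W^\top\widehat{\mathcal C}_iW,\qquad \widehat q=W^\top\widehat{\mathcal C}_{R+1}^\top e_j,\qquad \widehat q'=W^\top\widehat{\mathcal C}_{R+2}^\top e_k.$$
These are independent, with means $\Lambda$, $q_j$ and $q_k$. Let $a,a'$ be unit vectors. By (B.6), the variances of $a^\top\widehat\Lambda_ia'$, $a^\top\widehat q$ and $a^\top\widehat q'$ are $O(R^5d/(n\tau))$. For large $C_2$, they are at most $1/(16p)$.

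Summing over $p$ coordinates gives $\|\widehat q'\|_2\lesssim1$ and $\|\widehat\Lambda_ia\|_2\le1/2$. By induction and independence, $\|\widehat M_ia\|_2\le2$ for every $i$. Unrolling the identity
$$\widehat M_i-M_i=(\widehat\Lambda_i-\Lambda)\widehat M_{i-1}+\Lambda(\widehat M_{i-1}-M_{i-1})$$
therefore gives
$$\|a^\top(\widehat M_R-M_R)a'\|_2\le\sum_{i=1}^R\|\Lambda\|^{R-i}\frac{\|\widehat M_{i-1}a'\|_2}{4\sqrt p}\le\frac1{\sqrt p}.$$
Now decompose
$$\widehat q^\top\widehat M_R\widehat q'-q_j^\top M_Rq_k
=(\widehat q-q_j)^\top\widehat M_R\widehat q'+q_j^\top(\widehat M_R-M_R)\widehat q'+q_j^\top M_R(\widehat q'-q_k).$$
In each term, condition on the factors to the right of the centered one. The preceding bounds show that each term is $O_2(p^{-1/2})$.

Finally, $\widehat\mu_j$ has mean $\mu_j\asymp1$. By (A.4), its variance is $O((1+d/\tau)/n)=O(1/p)$. Chebyshev's inequality and (B.7) show that entry $(j,k)$ of (3.2) is within $O(p^{-1/2})$ of $\bar\Sigma_{jk}$ with probability at least $3/4$. ∎

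## C Cluster and Precision Matrix Analysis

We prove Theorem 4.4 on the event of Corollary 4.3. The first two arguments are those of Bunea et al. (2020) and Cai, Liu and Luo (2011).

**Clusters.** The statistic in Step II is within $2C_0\epsilon$ of $\max_{l\ne i,j}|\Sigma_{il}-\Sigma_{jl}|$. This quantity is zero within a cluster and exceeds $4C_0\epsilon$ across clusters. Hence $\widehat G=G$. It follows that $\|\widehat Q-Q\|_{\max}\le C_0\epsilon$ and $\|\widehat\Gamma-\Gamma\|_{\max}\le2C_0\epsilon$.

**The matrix $O$.** The column $O_k$ is feasible in Step III, so $\|\widehat O_k\|_1\le\|O_k\|_1\le\kappa$. Therefore $\|Q\widehat O_k-e_k\|_{\max}\le2\lambda$, and
$$\|\widehat O_k-O_k\|_{\max}=\|O(Q\widehat O_k-e_k)\|_{\max}\le2\kappa\lambda.$$
This proves the entrywise bound and item 1. Since $\|\widehat O_k\|_1\le\|O_k\|_1$, the $\ell_1$ error off the support of $O_k$ is at most the error on it. Thus $\|\widehat O-O\|_1\le4s\kappa\lambda$.

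**The matrix $\Omega$.** Direct multiplication gives
$$\Xi A=I,\qquad \Xi\Gamma=DA^\top,\qquad\Omega^0A=0,\qquad\Omega^0\Gamma=I-\Xi^\top A^\top.$$
Let $\Theta=(Q+D)^{-1}=(I+OD)^{-1}O$. Then $\Omega^0\Sigma=I-\Xi^\top A^\top$ and $\Xi^\top\Theta\Xi\Sigma=\Xi^\top A^\top$, which proves (3.3).

It follows that $\Theta=A^\top\Omega A$. Under the conditions of item 2, column $k$ of $\Theta$ therefore has $\ell_1$ norm at most $\kappa|G_k|$. Since $D_{kk}\le\kappa/|G_k|$,
$$\|(I+OD)^{-1}\|_1=\|I-\Theta D\|_1\le1+\kappa^2. \tag{C.1}$$

We may assume that $s\epsilon$ is below a small constant, since otherwise the bound $\|\widehat\Omega-\Omega\|_1\le3\kappa$ suffices. Outside singletons, $\widehat\Gamma_{jj}$ has relative error $O(\epsilon)$, and so do $\widehat D_{kk}$ and $\widehat\Xi_{kj}$. The rows of $\Xi$ are probability vectors with disjoint supports. Hence $\|\Xi\|_1\le1$, $\|\Xi^\top\|_1\le1$, and
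$$\|\widehat\Xi-\Xi\|_1+\|\widehat\Xi^\top-\Xi^\top\|_1+\|\widehat\Omega^0-\Omega^0\|_1\lesssim\epsilon.$$
Moreover, $\|\widehat O\widehat D-OD\|_1\lesssim s\epsilon$. By (C.1) and a Neumann series, $I+\widehat O\widehat D$ is invertible, and its inverse is within $O(s\epsilon)$ of $(I+OD)^{-1}$ in $\|\cdot\|_1$.

Substitution in (3.3) gives an error of $O(s\epsilon)$. In particular, the substituted matrix has $\|\cdot\|_1$ norm at most $2\kappa$ and is not replaced by zero. ∎

## D Proof of the Lower Bound

We prove Theorem 4.5 by Fano's inequality. In this appendix $V$ is again random.

**Hypotheses.** Let $\mathbb P_0$ be the law of the codes when $Q=I_K$ and $\Gamma=I_d$. Under this parameter, the rows of $Z$ and $E$ are independent $N(0,I_p)$ vectors. Put $\delta=c_1\delta_n$ for a small constant $c_1\le1/4$. Each alternative replaces one of these rows, $g$, by $g+\delta g'$. This changes the embeddings of a set $\mathcal S$ of at most $2d/n$ codes.

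*For $\Sigma$ and $\Omega$, take $n=d$.* Alternative $j\in[d]$ has $g=g'=E_j$ and $\mathcal S=\{j\}$. Thus $\Gamma_{jj}=\theta:=(1+\delta)^2$. Between alternatives $j$ and $j'\ne j$, the entry $\Sigma_{jj}$ differs by at least $2\delta$.

Let $m\ge2$ be the size of the cluster of $j$. The conditional variance $1/\Omega_{jj}$ equals $\theta+1/m$ under alternative $j$. Under alternative $j'$, it is at most $1+(m-1+1/\theta)^{-1}$. Both values are at most 3, and they differ by at least $(\theta-1)/2\ge\delta$. Hence the entries $\Omega_{jj}$ differ by at least $\delta/9$.

*For $O$, take $n=K$.* Fix a cluster $l$. At least $K/2-1$ other clusters satisfy $|G_k|\le2d/K$. For each of them, take $g=Z_k$, $g'=Z_l$ and $\mathcal S=G_k$. Then $O$ differs from the identity only in $O_{kl}=O_{lk}=-\delta$ and $O_{ll}=1+\delta^2$. These alternatives have distinct supports and are $\delta$ apart in $\|\cdot\|_{\max}$.

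All the alternatives belong to $\mathcal P$. Their cluster gaps are at least $3/4$, and (3.3) gives $\|\Omega\|_1\le2+\|(Q+D)^{-1}\|_1\le4$.

**A divergence bound.** Fix an alternative, with law $\mathbb P_1$. Let $\Pi$ be an orthogonal projection of $\mathbb R^p$ that depends only on the discourse path and has rank at most $r$. We claim that
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\delta^2\Big(r+\frac1n\sum_{t=1}^T\mathbb E|(I-\Pi)\mathbf c_t|^2\Big). \tag{D.1}$$

Revealing more variables can only increase the divergence. Reveal the path, all rows of $Z$ and $E$ other than the modified one, and
$$\xi_1=\Pi(g+\delta g'),\qquad \xi_2=(I-\Pi)g,$$
where $\delta$ is replaced by zero under $\mathbb P_0$. Among these variables, only $\xi_1$ has different conditional laws under the two hypotheses. It contributes at most $r(\theta-1-\log\theta)/2$ in the first construction, and at most $r\delta^2/2$ on average in the second. Both are at most $2r\delta^2$.

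In both constructions, $(I-\Pi)g'$ is a function of the revealed variables. Given these variables, the codes are independent. At time $t$, their logit vectors under the two hypotheses satisfy
$$a^1=a^0+\beta_t\mathbf 1_{\mathcal S},\qquad\beta_t=\delta\langle g',(I-\Pi)\mathbf c_t\rangle.$$
Along the segment from $a^0$ to $a^1$, the second derivative of the log-partition function in the direction $\mathbf 1_{\mathcal S}$ is at most the softmax probability of $\mathcal S$. That probability is monotone along the segment. By Taylor's theorem and Jensen's inequality, the conditional divergence at time $t$ is at most
$$\frac{\beta_t^2}{2d}\sum_{i\in\{0,1\}}\sum_{j\in\mathcal S}\exp\Big(a^i_j-\frac1d\sum_ka^i_k\Big).$$

Under the alternative and given the path, each exponent is a centered Gaussian variable with bounded variance. Also $\beta_t$ is a centered Gaussian variable with variance $\delta^2|(I-\Pi)\mathbf c_t|^2$. By the Cauchy–Schwarz inequality, the display has conditional mean $O(\delta^2|(I-\Pi)\mathbf c_t|^2/n)$. The chain rule now gives (D.1).

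**Three projections.** The choices $\Pi=I$ and $\Pi=0$ bound the bracket in (D.1) by $p$ and by $T/n$, respectively.

For the third choice, let $b=\lceil\sqrt{n\tau}\rceil$. Let $\Pi$ project onto the span of $\mathbf c_1,\mathbf c_{1+b},\mathbf c_{1+2b},\dots$, with indices up to $T$. Its rank is at most $1+T/b$. If $t'\le t$ is the latest grid point, then
$$|(I-\Pi)\mathbf c_t|\le\min\Big\{1,\frac{|z_t-\rho^{t-t'}z_{t'}|}{|z_t|}\Big\},\qquad\mathbb E|z_t-\rho^{t-t'}z_{t'}|^2\le\frac{pb}{\tau}.$$
Given $z_1$, the norm $|z_t|$ is a 1-Lipschitz function of a standard Gaussian vector, and $\mathbb E|z_t|^2=p$. Gaussian concentration gives $\mathbb P(|z_t|<\sqrt p/2)\le e^{-cp}\lesssim1/\tau$. Hence $\mathbb E|(I-\Pi)\mathbf c_t|^2\lesssim b/\tau$, and the bracket in (D.1) is $O(1+T/\sqrt{n\tau})$.

Taking the best of the three choices,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\delta^2\Big(1+\min\Big\{p,\frac{T}{\max\{n,\sqrt{n\tau}\}}\Big\}\Big)\lesssim c_1^2\log n.$$

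**Conclusion.** Fano's inequality states that if $M$ laws each have divergence at most $\beta$ from a common law, then every test among them has maximal error probability at least $1-(\beta+\log2)/\log M$. Here $M\ge n/2-1$ and $n$ is large, so this probability is at least $1/2$ for small $c_1$.

An estimator with entrywise error below $\delta/18$ would identify the alternative. In the second construction, so would a correct estimate of $\operatorname{supp}(O)$. The theorem follows with $c=c_1/18$. ∎
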